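\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rmod}{\mathcal{R}^{\rm mod}_N}
\newcommand{\Rdeg}{\mathcal{R}^{\rm deg}_N}

\begin{document}

\title{On the Sample Complexity of \\ Convex \L ukasiewicz Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many examples are needed to learn an unknown formula, of unrestricted length, from the fragment of \L ukasiewicz logic that yields convex constraints. For a fixed number $n\geq2$ of variables and $N$ uniformly random labeled valuations, the minimax error in recovering its models has exact order $N^{-\frac12-\frac1{n+1}}\log^{n-1}N$. Under Gaussian noise, the minimax squared error in recovering its truth function has exact order $N^{-\frac12-\frac3{2n+4}}\log^{n-1}N$. Both rates are faster than $N^{-1/2}$ in every fixed dimension, unlike those for general convex sets and functions. When $n$ grows and the error is a small constant, the models are learned from $\exp\Theta(n^{1/3}\log n)$ uniform examples, and not from fewer.
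\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{L}{ogical} rules can guide a learner only after someone has supplied them. Giannini, Diligenti, Gori and Maggini \cite{ggm} identified the \L ukasiewicz rules that give convex constraints. Up to equivalence, they form the \emph{concave fragment} $(\wedge,\oplus)^*$, whose negations form the \emph{convex fragment}. Such rules can be added to a kernel machine without leaving quadratic programming. Here we ask the reverse question. Suppose that a rule of the concave fragment is unknown, and that we observe its behavior on random valuations. \emph{How many examples does it take to learn the rule itself?}

We put no bound on the length of the rule, so it may be the conjunction of an entire knowledge base. One might then expect the difficulty of learning an arbitrary convex set. With $N$ uniform examples in dimension $n$, that error has order $N^{-2/(n+1)}$, and the exponent vanishes as $n$ grows. We show that for the fragment, with $n\geq2$ fixed, the exact order is
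\[
N^{-\frac12-\frac1{n+1}}\log^{n-1}N .
\]
It is attained by a simple learner, which keeps every clause that no positive example violates. We also find the exact order for learning truth degrees under Gaussian noise. Both results extend to a family of distributions that may favor or avoid nearly crisp values. The constants in these rates depend on $n$, so we treat growing $n$ separately. For uniform examples and a fixed error of at most $1/40$, learning the models takes $\exp\Theta(n^{1/3}\log n)$ examples.

Section~\ref{sec:setting} states the learning problems, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:size} contains the structural results on the fragment. Section~\ref{sec:schemes} derives the three learning theorems, and Section~\ref{sec:conc} lists what remains open. The longer proofs are collected in Appendix~\ref{app}.

\section{Learning and Integrality}
\label{sec:setting}

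The connectives are interpreted on $[0,1]$ by $x\wedge y=\min\{x,y\}$, $x\oplus y=\min\{1,x+y\}$ and $\neg x=1-x$. Let $\mathcal F_n$ be the set of truth functions of formulas of $(\wedge,\oplus)^*$ in $n$ variables. By \cite[Proposition~1]{ggm}, these are exactly the concave McNaughton functions: the continuous, concave, piecewise linear maps $[0,1]^n\to[0,1]$ with integer coefficients. The \emph{model set} of $f$ is the polytope $P_f=\{x:f(x)=1\}$, and $\mathcal P_n$ is the class of these sets.

The learner receives independent valuations $X_1,\ldots,X_N$ with law $\mu$, together with labels of one of two kinds.

\emph{Models.} The label $Y_j\in\{0,1\}$ tells whether $X_j\in P_f$. The learner returns a set $\hat P$, and the minimax risk is
\[
\Rmod=\inf_{\hat P}\sup_{f\in\mathcal F_n}\E\,\mu(\hat P\triangle P_f).
\]

\emph{Degrees.} The label is $Y_j=f(X_j)+\xi_j$, with independent standard Gaussian noise $\xi_j$. The learner returns a function $\hat f$, and the minimax risk is
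\[
\Rdeg=\inf_{\hat f}\sup_{f\in\mathcal F_n}\E\,\|\hat f-f\|^2_{L^2(\mu)}.
\]
The infima range over all measurable learners, whose output need not be a formula.

Valuations produced by classifiers are often close to $0$ or $1$, so we allow more than the uniform law. Write $d(t)=\min\{t,1-t\}$.

\begin{definition}
A probability measure $\mu$ on $[0,1]^n$ has \emph{type} $\alpha>0$ if it has a density $\rho$ such that, for some $\Lambda\geq1$,
\[
\Lambda^{-1}\leq\frac{\rho(x)}{\prod_i d(x_i)^{\alpha-1}}\leq\Lambda\qquad\mbox{on }(0,1)^n.
\]
\end{definition}
The uniform measure has type $1$. Independent Beta$(\alpha,\alpha)$ coordinates give type $\alpha$.

Convexity and integrality both matter. Without convexity, every finite union of closed rational boxes is a model set \cite{mundici}, and the minimax risk does not tend to zero. Without integrality, every convex polytope is a model set, and we are back to the classical rate. Together they leave only finitely many functions on each compact subset of the open cube. The complexity of the fragment therefore lies near the boundary, and the rates express how it accumulates there.

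\section{Related Works}
\label{sec:rel}

The extraction of \L ukasiewicz formulas from data has been approached through neural networks \cite{amato,harder}. We know of no minimax analysis for the fragment of \cite{ggm}. The closest guarantees that do not depend on formula length come from \emph{convex estimation}. For uniform data in the cube, the rates are $N^{-2/(n+1)}$ for convex sets \cite{mt} and $N^{-4/(n+4)}$ for bounded convex regression \cite{hw,kggs}. We pass from covers to risk bounds by standard methods. In particular, using a cover to bound mutual information in a lower bound is the method of Yang and Barron \cite{yb}.

The arithmetic input comes from the study of \emph{lattice polytopes}. Our upper bounds use the counting theorem of B\'ar\'any and Vershik \cite{bv}. Our lower bounds use lattice points near the hypersurface $a_1\cdots a_n=T$. In the plane, the integer hull above this curve was studied by Alc\'antara et al.\ \cite{abcs}, and Balog and B\'ar\'any \cite{bb} proved that its number of vertices has order $T^{1/3}\log T$. Lemma~\ref{lem:lattice} gives well separated points in every dimension, for a suitably chosen $T$. Its proof does not use those results.

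From \emph{Boolean learning theory} we borrow Valiant's clause elimination \cite{valiant} and the low-degree algorithm \cite{lmn}. Bshouty and Tamon \cite{bt} combined the latter with an influence bound of order $\sqrt n$ to learn monotone functions, and Kunsch \cite{kunsch} adapted their method to $[0,1]^n$. Convex sets have been treated in Gaussian space \cite{kos} and in the ternary cube \cite{bbh}. In those settings, the logarithm of the sample size is at least of order $\sqrt n$ for small constant error. Our lower bound for growing $n$ adapts Talagrand's random formulas \cite{tal} and the query argument of Blum, Burch and Langford \cite{bbl}.

\section{The Size of the Fragment}
\label{sec:size}

Except in Sections~\ref{sec:inf} and~\ref{sec:many}, we fix $n\geq2$ and a measure $\mu$ of type $\alpha$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ then depend only on $n,\alpha,\Lambda$. Logarithms are natural, $N\geq2$, and
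\[
\kappa=\frac{n-1}{n+1}.
\]

\subsection{Clauses}
A vector $a\in\mathbb Z^n$ encodes a \emph{clause}: the strong disjunction containing $a_i$ copies of $x_i$ if $a_i>0$, and $|a_i|$ copies of $\neg x_i$ if $a_i<0$. Its truth function is $\min\{1,\ell_a\}$, where
\[
\ell_a(x)=\sum_{a_i>0}a_ix_i+\sum_{a_i<0}|a_i|(1-x_i).
\]
We say that $x$ \emph{violates} $a$ if $\ell_a(x)<1$. The following normal form is contained in the proof of \cite[Proposition~1]{ggm}.

\begin{lemma}\label{lem:nf}
The members of $\mathcal F_n$ are exactly the functions $f_A=\min\{1,\min_{a\in A}\ell_a\}$ with $A\subset\mathbb Z^n$ finite.
\end{lemma}
\begin{proof}
Each $f_A$ is a weak conjunction of clauses. Conversely, $f\in\mathcal F_n$ is a minimum of finitely many integer affine functions that are nonnegative on the cube. Each of them equals $\ell_a+q$, where the integer $q\geq0$ is its minimum on the cube. As $f\leq1$, those with $q\geq1$ can be replaced by $1$.
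\end{proof}

\subsection{Covering the Fragment}
We use two classical results.

\begin{theorem}[B\'ar\'any--Vershik \cite{bv}]\label{thm:bv}
Up to affine automorphisms of $\mathbb Z^n$, there are at most $\exp O(V^\kappa)$ convex lattice polytopes of dimension $n$ and volume at most $V$, for $V\geq1$.
\end{theorem}

\begin{theorem}[Bronshtein \cite{bron}]\label{thm:bron}
For $0<\eta\leq1$, the nonempty compact convex subsets of $[-1,1]^n$ have an $\eta$-net of size $\exp O(\eta^{-(n-1)/2})$ in the Hausdorff metric.
\end{theorem}

To treat the two learning problems together, put
\[
\beta=1\ \mbox{ for models},\qquad \beta=\frac{n+3}{n+1}\ \mbox{ for degrees},
\]
and in either case
\begin{equation}\label{eq:H}
W=N^{1/(\alpha+\beta)},\qquad H=W^\kappa\log^{n-1}N .
\end{equation}
A \emph{bracket} for a set $P$ is a pair of measurable sets $(L,U)$ with $L\subseteq P\subseteq U$.

\begin{proposition}\label{prop:cover}
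The following hold.
\begin{enumerate}
\item For $\beta=1$, there are at most $e^{O(H)}$ pairs $(L,U)$, each with $\mu(U\setminus L)\lesssim H/N$, that include a bracket for every $P\in\mathcal P_n$.
\item For $\beta=\frac{n+3}{n+1}$, there is a set $\mathcal G$ of at most $e^{O(H)}$ functions with values in $[0,1]$ such that every $f\in\mathcal F_n$ satisfies $\min_{g\in\mathcal G}\|f-g\|^2_{L^2(\mu)}\lesssim H/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The proof cuts the cube into dyadic cells that shrink toward the boundary. On large cells, integrality lets us list all the functions. On small cells, convexity gives a cheaper approximate list. The two costs agree at volume $1/W$. There are about $\log^{n-1}W$ cells of that size, which accounts for the logarithm in (\ref{eq:H}).

\subsection{Independent Clauses}
A clause acts on many cells, so it is not evident that these costs really add up. We show that they do, using clauses near a single hypersurface $a_1\cdots a_n=T$.

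\begin{lemma}\label{lem:lattice}
Put $K=2+\sqrt{12n}$. Let $V$ be sufficiently large and $\delta=V^{-2/(n+1)}$. There are a number $T\asymp V$ and a finite set $\mathcal A\subset\{2,3,\ldots\}^n$ with $|\mathcal A|\gtrsim V^\kappa\log^{n-1}V$ such that, for all distinct $a,b\in\mathcal A$,
\[
T\leq\prod_ia_i\leq Te^\delta,\qquad \max_i\Big|\log\frac{b_i}{a_i}\Big|>K\sqrt\delta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Each of these clauses has regions where its presence can be detected, whichever other clauses are present.

\begin{proposition}\label{prop:private}
For $V$ sufficiently large and $\delta,\mathcal A$ as in Lemma~\ref{lem:lattice}, there are sets $R_a,S_a\subset[0,1]^n$, for $a\in\mathcal A$, with
\[
\mu(R_a)\asymp V^{-\alpha-1},\qquad\mu(S_a)\asymp V^{-\alpha-\kappa},
\]
such that for every $b\in\mathcal A\setminus\{a\}$
\[
\ell_a<1\leq\ell_b\ \mbox{ on }R_a,\qquad
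\ell_a+\tfrac\delta2\leq\min\{1,\ell_b\}\ \mbox{ on }S_a .
\]
In particular, the $R_a$ are pairwise disjoint, and so are the $S_a$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
Taking one point from each $R_a$ gives arbitrarily large sets shattered by $\mathcal P_n$. Thus the VC dimension is infinite already for two variables, and a uniform learning guarantee needs some assumption on $\mu$.
\end{remark}

\subsection{Notes on Influence}\label{sec:inf}
Here the measure is uniform and $n$ varies. The \emph{total influence} of $g$ is ${\rm Inf}(g)=\sum_i\E\,{\rm Var}_i(g)$, where ${\rm Var}_i$ is the variance in $x_i$ with the other coordinates fixed.

\begin{proposition}\label{prop:inf}
If $n\geq64$ and $P\in\mathcal P_n$, then ${\rm Inf}(1_P)\leq6n^{1/3}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{example}[Parity]
Write parity in conjunctive normal form and replace $\vee$ by $\oplus$, as proposed in \cite{ggm}. On crisp valuations, every variable is always decisive. Nevertheless, the model set in $[0,1]^n$ has total influence $O(n^{1/3})$, and the same holds for every other Boolean formula translated in this way.
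\end{example}

\section{Learning Schemes}
\label{sec:schemes}

\subsection{Learning the Models}
Let $\hat A$ consist of all clauses violated by no positive example, and let $\hat P$ be the set of points violating no clause of $\hat A$. We call this the \emph{elimination learner}. By Dickson's lemma, in each orthant $\hat A$ has finitely many members that are minimal for the componentwise order on absolute values. They imply the other members, so $\hat P\in\mathcal P_n$. All clauses of the target survive, so $\hat P\subseteq P_f$. Hence $\hat P$ agrees with every label, although it uses only the positive examples.

\begin{example}
With one variable and the single positive example $0.3$, the minimal surviving clauses are $x\oplus x\oplus x\oplus x$ and $\neg x\oplus\neg x$. The learner returns $[\frac14,\frac12]$, whereas the convex hull of the data is a point.
\end{example}

\begin{theorem}\label{thm:mod}
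For fixed $n\geq2$ and $\mu$ of type $\alpha$,
\[
\Rmod\asymp N^{-1+\frac{n-1}{(\alpha+1)(n+1)}}\log^{n-1}N .
\]
This order is attained by every learner that returns a member of $\mathcal P_n$ consistent with the labels, and in particular by the elimination learner.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For $\alpha=1$ the exponent is $-\frac12-\frac1{n+1}$. As $\alpha\to0$ it tends to the classical value $-\frac2{n+1}$, and as $\alpha\to\infty$ it tends to $-1$. Thus the exponent improves as the valuations become less crisp.

\begin{remark}
A point $x$ lies outside $\hat P$ exactly when some $a\in\mathbb Z^n$ has $\ell_a(x)<1$ and $\ell_a(X_j)\geq1$ for all positive examples $X_j$. In each orthant this is an integer program in $n$ unknowns. For fixed $n$ and rational data, Lenstra's algorithm \cite{lenstra} therefore evaluates the prediction in polynomial time.
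\end{remark}

\subsection{Learning the Degrees}
\begin{theorem}\label{thm:deg}
For fixed $n\geq2$, $\mu$ of type $\alpha$ and standard Gaussian noise,
\[
\Rdeg\asymp N^{-1+\frac{n-1}{\alpha(n+1)+n+3}}\log^{n-1}N .
\]
This order is attained by least squares over the set $\mathcal G$ of Proposition~\ref{prop:cover}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For $\alpha=1$ the exponent is $-\frac12-\frac3{2n+4}$. Replacing $f$ by $1-f$ gives the same result for the convex fragment. Table~\ref{tab} compares the exponents with the classical ones.

\begin{table}[htbp]
\caption{Exponent $r$ of the rate $N^{-r}$ for uniform data, omitting logarithms.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Class} & $n=2$ & $n=10$ & $n\to\infty$\\
\hline\hline
Convex sets & $2/3$ & $2/11$ & $0$\\
Model sets $\mathcal P_n$ & $5/6$ & $13/22$ & $1/2$\\
\hline
Bounded concave functions & $2/3$ & $2/7$ & $0$\\
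Truth functions $\mathcal F_n$ & $7/8$ & $5/8$ & $1/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Many Variables}\label{sec:many}
Grounding a first-order rule produces many propositional variables. This motivates the opposite regime, where the error is fixed and $n$ grows.

\begin{theorem}\label{thm:many}
Let $\mu$ be uniform and $n\geq64$.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for $0<\varepsilon<1$, we have $\Rmod\leq\varepsilon$ whenever $N\geq(n/\varepsilon)^{Cn^{1/3}/\varepsilon}$.
\item If $N\leq\lfloor n^{1/3}\rfloor!/50$, then $\Rmod>1/40$. This holds even if the learner chooses the $N$ valuations adaptively and is told their exact truth degrees.
\end{enumerate}
Hence, for each fixed $\varepsilon\in(0,1/40]$, the least $N$ with $\Rmod\leq\varepsilon$ is $\exp\Theta(n^{1/3}\log n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

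The hard targets in part 2) are translations of monotone Boolean conjunctive normal forms, with no repeated literals.

\section{Conclusions}
\label{sec:conc}
The fragment of \cite{ggm} was singled out for ease of optimization. It also has a statistical advantage over general convex constraints, which comes from its integer coefficients. For fixed $n\geq2$ and measures of type $\alpha$, we have determined both risks up to constant factors. We have not determined the leading constants, the optimal dependence on $\varepsilon$ in Theorem~\ref{thm:many}, or whether a polynomial-time estimator attains the rate of Theorem~\ref{thm:deg}.

\appendices
\section{}\label{app}

\begin{proof}[{\bf Proof of Proposition \ref{prop:cover}}]
Partition $(0,1)$ into the intervals $[2^{-j},2^{1-j})$ and $[1-2^{1-j},1-2^{-j})$, for $j\geq2$. A \emph{cell} is a product of $n$ such intervals. A cell $B$ with indices $j_1,\ldots,j_n$ has volume $1/V$, where $V=2^s$ and $s=\sum_ij_i$, and it has mass $\mu(B)\asymp V^{-\alpha}$. At most $2^ns^{n-1}$ cells have a given $s$. The boundary of the cube is a null set, which we put in every $U$ and in no $L$.

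On each cell we construct a list of brackets or of approximating functions. The \emph{error} of a list is the largest mass of a gap $U\setminus L$, or the worst squared $L^2(\mu)$ approximation error on the cell. Its \emph{cost} is the logarithm of its length plus $N$ times its error. Choosing one entry on each cell, in all possible ways, gives a global list. It thus suffices to show that the costs sum to $O(H)$.

\emph{Local form.} The class $\mathcal F_n$ is invariant under $x_i\mapsto1-x_i$, so assume $\overline B=\prod_i[2^{-j_i},2^{1-j_i}]$. Suppose a point of $\overline B$ violates $a$. Then $a_i<2^{j_i}$ for all $i$. Since $1-x_i\geq1/2$, the integer $q=\sum_{a_i<0}|a_i|$ is $0$ or $1$, and $\ell_a(x)=q+a\cdot x$. Grouping the clauses by $q$, Lemma~\ref{lem:nf} gives
\begin{equation}\label{eq:local}
f(x)=\min\Big\{1,\ \min_{a\in Q_0}a\cdot x,\ 1+\min_{a\in Q_1}a\cdot x\Big\}
\end{equation}
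on $\overline B$. Here $Q_0,Q_1$ are lattice polytopes in $\prod_i[-1,2^{j_i}]$, possibly empty.

\emph{Exact lists.} A nonempty polytope $Q$ is determined by $Q+[0,1]^n$. For $Q=Q_0,Q_1$, this sum is an $n$-dimensional lattice polytope in $\prod_i[-1,2^{j_i}+1]$. The volume of that box and its number of lattice points are at most $2^nV$. By Theorem~\ref{thm:bv}, the sums fall into $\exp O(V^\kappa)$ equivalence classes. Each class has at most $(2^nV)^{n+1}$ members in the box, because an affine map is determined by the images of $n+1$ affinely independent vertices. So there are $\exp O(V^\kappa)$ restrictions $f|_B$. Listing them, or their model sets, costs $O(V^\kappa)$.

\emph{Approximate lists.} Put $w=NV^{-\alpha}$. We claim that cost $O(w^{\kappa/\beta})$ is also achievable. If $w<1$, use the single bracket $(\emptyset,B)$ or the zero function. The cost is $O(w)$, which suffices because $\kappa/\beta<1$. Now let $w\geq1$.

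For models, map $\overline B$ affinely onto $[-1,1]^n$ and apply Theorem~\ref{thm:bron}, listing the empty set separately. Let $\mathbb B$ be the unit ball. If compact convex sets $P,P'$ are within Hausdorff distance $\eta$, then
\[
\{x:x+\eta\mathbb B\subseteq P'\}\subseteq P\subseteq P'+\eta\mathbb B .
\]
The first and last sets differ in volume by $O(\eta)$, since convex subsets of a fixed ball have bounded surface area. The cost is therefore $O(\eta^{-(n-1)/2}+w\eta)$. For $\eta=w^{-2/(n+1)}$ this is $O(w^\kappa)$.

For degrees, substitute $a_i'=2^{-j_i}a_i$ and $x_i'=2^{j_i}x_i$ in (\ref{eq:local}). The polytopes then lie in $[-1,1]^n$, and $x'\in[1,2]^n$. Replacing each nonempty polytope by a nearest member of an $\eta$-net changes (\ref{eq:local}) by at most $2\sqrt n\,\eta$. Truncate the result to $[0,1]$. The cost is $O(\eta^{-(n-1)/2}+w\eta^2)$. For $\eta=w^{-2/(n+3)}$ this is $O(w^{(n-1)/(n+3)})=O(w^{\kappa/\beta})$.

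\emph{Summation.} Use exact lists when $V\leq W$ and approximate lists otherwise. Only finitely many cells get more than one entry. Since $w^{\kappa/\beta}=W^\kappa(W/V)^{\alpha\kappa/\beta}$, the total cost is at most a constant times
\[
W^\kappa\sum_{s\geq1}s^{n-1}\min\Big\{\Big(\frac{2^s}W\Big)^{\kappa},\Big(\frac W{2^s}\Big)^{\alpha\kappa/\beta}\Big\}.
\]
The minimum decays geometrically on both sides of $s=\log_2W$, so this is $O(H)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:lattice}}]
Since $n\geq2$, we can fix $\gamma$ with $\frac1n<\gamma<\frac2{n+1}$. Let $s=\lceil\log_2V\rceil$. Consider the disjoint boxes $\Pi=\mathbb Z^n\cap\prod_i[D_i,2D_i)$, where the $D_i$ are powers of two with
\[
\prod_iD_i=2^s,\qquad V^{1/(n+1)}\leq D_i\leq V^\gamma .
\]
As $\frac1{n+1}<\frac1n<\gamma$, the number of boxes has order $\log^{n-1}V$. Their union $\Omega$ has order $V\log^{n-1}V$ points. Join distinct $a,b\in\Omega$ by an edge if
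\[
\max_i\Big|\log\frac{b_i}{a_i}\Big|\leq K\sqrt\delta
\quad\mbox{and}\quad
\Big|\sum_i\log\frac{b_i}{a_i}\Big|\leq\delta .
\]
We show that the average degree of the points of any box $\Pi$ is $O(1)$.

Put $\sigma_i=\sqrt\delta D_i$, so that $\sigma_i\geq1$. If $a\in\Pi$ is joined to $a+v$, expanding the logarithms gives
\begin{equation}\label{eq:edge}
|v_l|\lesssim\sigma_l\ \mbox{ for all }l,\qquad\Big|\sum_l\frac{v_l}{a_l}\Big|\lesssim\delta .
\end{equation}
Fix $v\neq0$ satisfying the first condition. Let $i$ maximize $|v_i|/\sigma_i$, and put $r=|v_i|\geq1$ and $t=r/\sigma_i\lesssim1$. On $[D_i,2D_i]$, the map $z\mapsto v_i/z$ is monotone with slope at least $r/(4D_i^2)$ in absolute value. Once the other coordinates of $a$ are fixed, the second condition thus allows $O(1+\delta D_i^2/r)$ values of $a_i$. The term $1$ can be dropped, because $\delta D_i^2/r=\sigma_i/t\gtrsim1$. So the fraction of points $a\in\Pi$ that satisfy (\ref{eq:edge}) with this $v$ is
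\[
O(\delta D_i/r)=O(\sqrt\delta/t).
\]
The number of vectors $v$ with given $i$ and $r$ is at most
\[
2\prod_{l\neq i}(1+2t\sigma_l)\lesssim1+t\prod_{l\neq i}\sigma_l ,
\]
as we see by expanding the product and using $t\lesssim1\leq\sigma_l$. Multiply the last two bounds, and sum over $i$ and $1\leq r\lesssim\sigma_i$. The average degree is at most a constant times
\[
\sum_{i,r}\Big(\frac{\delta D_i}r+\sqrt\delta\prod_{l\neq i}\sigma_l\Big)
\lesssim\delta V^\gamma\log V+\delta^{\frac{n+1}2}V\lesssim1 .
\]

By Tur\'an's theorem, a graph with average degree $\bar d$ has an independent set containing at least a fraction $1/(\bar d+1)$ of its vertices. Take such a set in $\Omega$. The values $\log\prod_ia_i$ lie in $[s\log2,(s+n)\log2]$, which is covered by $O(1/\delta)$ intervals of length $\delta$. One of them, say $[\log T,\log T+\delta]$, receives $\gtrsim\delta|\Omega|\asymp V^\kappa\log^{n-1}V$ points of the independent set. Let $\mathcal A$ consist of these points. Any two of them satisfy the second condition for an edge, so they fail the first.
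\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:private}}]
For $x\in(0,\infty)^n$ and $a\in\mathcal A$, define
\begin{align*}
G(x)&=n\Big(T\prod_ix_i\Big)^{1/n},\\
u^a_i(x)&=\log(a_ix_i)-\frac1n\sum_l\log(a_lx_l).
\end{align*}
The coordinates of $u^a$ sum to zero. With $\Psi(u)=\frac1n\sum_ie^{u_i}$ we have $\ell_a=G\,(\prod_ia_i/T)^{1/n}\Psi(u^a)$, and hence
\[
G\,\Psi(u^a)\leq\ell_a\leq e^{\delta/n}G\,\Psi(u^a).
\]
The function $e^t-1-t$ is nonnegative and increases as $t$ moves away from $0$. On $[-1,1]$ it lies between $t^2/3$ and $t^2$. So, if $\sum_iu_i=0$ and $0<\tau\leq1$,
\begin{align*}
\|u\|_\infty\leq\tau&\ \Longrightarrow\ \Psi(u)\leq1+\tau^2,\\
\|u\|_\infty\geq\tau&\ \Longrightarrow\ \Psi(u)\geq1+\tau^2/(3n).
\end{align*}
Let $b\neq a$. Lemma~\ref{lem:lattice} gives $\|u^b-u^a\|_\infty\geq K\sqrt\delta-\delta/n$. Wherever $\|u^a\|_\infty\leq\sqrt\delta$, it follows that $\|u^b\|_\infty\geq(K-2)\sqrt\delta=\sqrt{12n\delta}$. At such points, for large $V$,
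\begin{equation}\label{eq:gap}
\ell_a\leq(1+2\delta)G,\qquad\ell_b\geq(1+4\delta)G .
\end{equation}
Set
\begin{align*}
R_a&=\Big\{\|u^a\|_\infty\leq\sqrt\delta,\ \tfrac1{1+4\delta}\leq G<\tfrac1{1+2\delta}\Big\},\\
S_a&=\Big\{\|u^a\|_\infty\leq\sqrt\delta,\ \tfrac14\leq G\leq\tfrac12\Big\}.
\end{align*}
The required inequalities follow from (\ref{eq:gap}) when $\delta\leq1/3$. On both sets $\ell_a<1$, so $x_i<1/a_i\leq1/2$. In particular, both lie in the cube.

In the coordinates $z_i=\log x_i$, the density of $\mu$ on these sets has order $(\prod_ix_i)^\alpha\asymp V^{-\alpha}$. The map $z\mapsto(u^a,\log G)$ is an affine bijection onto $\{u:\sum_iu_i=0\}\times\mathbb R$, and its linear part depends only on $n$. Therefore $\mu(R_a)\asymp V^{-\alpha}\delta^{(n-1)/2}\delta=V^{-\alpha-1}$ and $\mu(S_a)\asymp V^{-\alpha}\delta^{(n-1)/2}=V^{-\alpha-\kappa}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorems \ref{thm:mod} and \ref{thm:deg}}]
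In the notation (\ref{eq:H}), both theorems say that the risk has order $H/N$.

\emph{Upper bound for models.} Let $P$ be the target. For each pair $(L,U)$ of Proposition~\ref{prop:cover}, put $\Delta=(L\setminus P)\cup(P\setminus U)$. If $(L,U)$ is a bracket for a consistent $\hat P\in\mathcal P_n$, then
\[
\Delta\subseteq\hat P\triangle P\subseteq\Delta\cup(U\setminus L),
\]
and so $\Delta$ contains no example. The probability that some $\Delta$ of mass greater than $t$ contains no example is at most $e^{O(H)-Nt}$. Integrating in $t$ gives $\E\,\mu(\hat P\triangle P)\lesssim H/N$.

\emph{Upper bound for degrees.} Norms are taken in $L^2(\mu)$. For $g\in\mathcal G$ put $u=g-f$ and
\[
Z_g=\sum_j\big(u(X_j)^2-2\xi_ju(X_j)\big).
\]
The least squares estimator $\hat g$ minimizes $Z_g$. Since $|u|\leq1$ and $e^{-t/8}\leq1-t/9$ on $[0,1]$,
\[
\E\,e^{-Z_g/4}=\big(\E\,e^{-u(X_1)^2/8}\big)^N\leq e^{-N\|u\|^2/9}.
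\]
Summing over $g$ gives $\E\exp(N\|\hat g-f\|^2/9-Z_{\hat g}/4)\leq|\mathcal G|$. Also $\E Z_{\hat g}\leq N\min_g\|g-f\|^2$. Jensen's inequality now yields
\[
\E\|\hat g-f\|^2\leq\frac{9\log|\mathcal G|}N+\frac94\min_g\|g-f\|^2\lesssim\frac HN .
\]

\emph{Information.} Let the target be $f_\omega\in\mathcal F_n$, where $\omega$ is any finitely valued random index, independent of the valuations and the noise. Let $I$ be the mutual information between $\omega$ and the data. We claim that
\begin{equation}\label{eq:info}
I\leq C_0H,
\end{equation}
where $C_0$ depends only on $n,\alpha,\Lambda$.

For models, $I$ is at most the entropy of the labels given the valuations. The labels are determined by a bracket for the target, together with one bit for each $X_j\in U\setminus L$. The bracket has entropy $O(H)$, and the expected number of further bits is $O(H)$.

For degrees, $I$ is at most the mean Kullback--Leibler divergence from the law of the data given $\omega$ to any fixed law. Take the uniform mixture of the laws generated by the $g\in\mathcal G$. The divergence is at most $\log|\mathcal G|+\frac N2\min_g\|f_\omega-g\|^2\lesssim H$. This proves (\ref{eq:info}).

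\emph{Lower bounds.} Apply Lemma~\ref{lem:lattice} and Proposition~\ref{prop:private} with $V=MW$. Since $\log W\asymp\log N$, a sufficiently large constant $M$ ensures $m:=|\mathcal A|\geq10C_0H$. Let $\omega$ be uniform in $\{0,1\}^{\mathcal A}$, and let the target consist of the clauses $a$ with $\omega_a=1$.

Suppose guesses $\hat\omega_a$ are computed from the data, with average error probability $\bar p$. Let $h$ be the binary entropy function. Independence of the bits, Fano's inequality and concavity of $h$ give
\[
m/10\geq I\geq m(\log2-h(\bar p)).
\]
As $h(1/4)<\log2-1/10$, we get $\bar p>1/4$.

Given $\hat P$, guess $\hat\omega_a=1$ exactly when $\mu(\hat P\cap R_a)\leq\mu(R_a)/2$. The target model set avoids $R_a$ if $\omega_a=1$ and contains it otherwise. So each wrong guess forces an error of at least $\mu(R_a)/2\asymp V^{-\alpha-1}$ on $R_a$.

Given $\hat f$, guess $\hat\omega_a=1$ exactly when $\hat f<\ell_a+\delta/4$ on at least half of the mass of $S_a$. On $S_a$, the target equals $\ell_a$ if $\omega_a=1$ and is at least $\ell_a+\delta/2$ otherwise. So each wrong guess forces a squared error of at least $\delta^2\mu(S_a)/32\asymp V^{-\alpha-(n+3)/(n+1)}$ on $S_a$.

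In both cases, a wrong guess costs $\gtrsim V^{-\alpha-\beta}\asymp1/N$, and the regions are disjoint. The mean risk is therefore $\gtrsim m/N\gtrsim H/N$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:inf}}]
Put $p=n^{-1/3}\leq1/4$. Call $[p,1-p]$ the \emph{middle} of $[0,1]$, and call its complement the \emph{ends}. Fix all coordinates except $x_i$. On this line, let $s_0,s_1$ be the lengths of the parts of $P$ in the ends and in the middle. Let $v_0,v_1$ be the corresponding lengths for the complement of $P$, and put $s=s_0+s_1$.

The variance of $1_P$ on the line is $s(v_0+v_1)$. Its covariance with the indicator of the middle is $c=s_1v_0-s_0v_1$. Since $s_0+v_0\leq s_1+v_1$, we have $s_0\leq s_1$ or $v_0\leq v_1$. In either case $s_0v_0\leq s_1v_0+s_0v_1$. Hence $sv_0\leq2c+3s_0v_1$, and
\begin{equation}\label{eq:line}
{\rm Var}_i(1_P)\leq2c+4sv_1 .
\end{equation}
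Now average over the other coordinates and sum over $i$.

The terms $c$ sum to the covariance of $1_P$ with the number of coordinates in the middle. By the Cauchy--Schwarz inequality, this is at most $\frac12\sqrt{2pn}$.

The mean of $sv_1$ is the probability that $x\notin P$, that $x_i$ is in the middle, and that resampling $x_i$ gives a point of $P$. Given $x\notin P$, choose a defining clause $a$ that it violates. Resampling $x_i$ can lead into $P$ only if $a_i\neq0$. Each such coordinate in the middle contributes at least $p$ to $\ell_a(x)<1$, so there are fewer than $1/p$ of them. Thus these terms sum to at most $1/p$.

By (\ref{eq:line}), ${\rm Inf}(1_P)\leq\sqrt{2pn}+4/p\leq6n^{1/3}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:many}}]
1) Put $k=\lceil72n^{1/3}/\varepsilon\rceil$ and $q=\lceil6n/\varepsilon\rceil$. Take an orthonormal basis $\phi_0=1,\phi_1,\ldots$ of $L^2[0,1]$ whose first $q$ members span the step functions on $q$ equal intervals. Expand $1_P=\sum_\nu c_\nu\phi_\nu$ in the product basis, and let $|\nu|$ be the number of nonzero entries of $\nu$.

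Since ${\rm Inf}(1_P)=\sum_\nu|\nu|c_\nu^2$, Proposition~\ref{prop:inf} gives $\sum_{|\nu|>k}c_\nu^2\leq\varepsilon/12$. A line in direction $i$ meets $P$ in an interval, so $1_P$ is nonconstant on at most two of its $q$ subintervals. On each, the variance is at most $1/4$. Hence $\sum_{\nu_i\geq q}c_\nu^2\leq1/(2q)\leq\varepsilon/(12n)$ for each $i$.

At most $(nq)^k$ indices have $|\nu|\leq k$ and all $\nu_i<q$. Estimate their coefficients by $\frac1N\sum_jY_j\phi_\nu(X_j)$, which is unbiased with variance at most $1/N$. The resulting expansion $\hat g$ satisfies
\[
\E\|\hat g-1_P\|^2\leq\frac\varepsilon6+\frac{(nq)^k}N\leq\frac\varepsilon4
\]
once $N\geq12(nq)^k/\varepsilon$. This follows from the stated bound on $N$, for a suitable $C$. The set $\hat P=\{\hat g\geq1/2\}$ has error at most $4\|\hat g-1_P\|^2$.

2) Put $k=\lfloor n^{1/3}\rfloor\geq4$, $\theta=1/k!$ and $m=k!/6$. Fix $k$ disjoint blocks of $k^2$ variables. Draw $m$ independent clauses, each the strong disjunction of one uniformly chosen variable from each block.

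Each clause is violated on a simplex of volume $\theta$. If two clauses share $r$ variables, they are both violated on volume at most $\theta/(k-r)!\leq\theta^2k^r$. Indeed, the first must be violated, and the other $k-r$ variables of the second must sum to less than $1$. For independent clauses,
\[
\E\,k^r=\Big(1+\frac{k-1}{k^2}\Big)^k\leq e .
\]
Let $R_j$ be the set of points that violate the $j$-th clause and no other. Then
\[
\E\sum_j\mu(R_j)\geq m\theta(1-em\theta)=\frac16\Big(1-\frac e6\Big)>\frac1{11}.
\]
Fix clauses for which $\sum_j\mu(R_j)>1/11$. Form the target by keeping the $j$-th clause when $\omega_j=1$, where the $\omega_j$ are independent fair bits.

Answer a query $x$ as follows. Order the clauses by increasing $\ell_a(x)$, breaking ties by index. Reveal their bits in this order until a $1$ is met or the list ends. This determines the exact truth degree at $x$. Each query reveals at most one new $1$, and each newly revealed bit is fair given the past. So $N$ queries reveal at most $2N$ bits in expectation. The regions $R_j$ with unrevealed bits thus have expected total volume at least
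\[
\frac1{11}-2N\theta\geq\frac1{11}-\frac1{25}>\frac1{20}.
\]
Given everything the learner has seen, these bits are still fair. A point of $R_j$ is a model exactly when $\omega_j=0$, so it is misclassified with probability $1/2$. The mean error therefore exceeds $1/40$. Random examples are a special case of such queries.
\end{proof}

\end{document}
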